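# SHARP LOWER BOUNDS FOR MINIMAX ESTIMATORS OF MANY NORMAL REGRESSION SLOPES AND THEIR APPLICATION TO VARIANCE INFLATION BY CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response mean is estimated from $n=N+1$ jointly normal replications, using $p$ control variates with known mean and covariance, where $p/n$ tends to a limit in $(0,1)$. An estimator that is never worse than the classical control variate estimator must somewhere be worse than the sample mean. We show that the least possible worst-case relative excess is $\exp\{-NJ-(1+o(1))\sqrt{VN\log N}\}$, where $J$ and $V$ are explicit functions of $p/N$. The lower bound holds for all estimators, and unbiased ones attain it. We also find the best exponents at zero correlation for two narrower classes of slope estimators: functions of the least squares slope and the residual sum of squares, as in Tan and Gleser (1992), and estimators that do not use the covariance of the controls. Both exponents are below $J$, and the first is the smaller.

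*Key words and phrases:* Control variates, minimax estimators, lower bounds, random regressors, moderate deviations, Marchenko–Pastur law.

## 1. Introduction

In this paper we determine how far shrinkage can remove the cost of using many uninformative control variates. The model consists of $n$ independent observations

$$y_i=\mu_y+\beta'(x_i-\mu_x)+\sigma e_i,\qquad x_i\sim N_p(\mu_x,\Sigma_{xx}),\quad e_i\sim N(0,1),\tag{1.1}$$

with $e_i$ independent of $x_i$. The parameters $\mu_y,\beta,\sigma$ are unknown. The mean $\mu_x$ is known, and so is $\Sigma_{xx}$ unless we say otherwise. Let $b$ be the least squares slope, and for any slope estimator $\hat b$ put $\hat\mu(\hat b)=\bar y-\hat b'(\bar x-\mu_x)$. Then (Lavenberg and Welch (1981))

$$\operatorname{Var}\bar y=\frac{\sigma^2}{n}(1+s),\qquad \operatorname{Var}\hat\mu(b)=\frac{\sigma^2}{n}(1+s_0),$$

where

$$s=\frac{\beta'\Sigma_{xx}\beta}{\sigma^2},\qquad s_0=\frac{p}{n-p-2}.$$

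Thus the classical estimator $\hat\mu(b)$ can inflate the variance by the factor $1+s_0$. Tan and Gleser (1992) use the elliptical $t$-distribution of $b$ to obtain estimators that dominate $\hat\mu(b)$ and move toward $\bar y$ when the controls appear weak. For the estimator whose variance they compute, the factor at $\beta=0$ exceeds one by order $1/n$ when $p$ is proportional to $n$. We ask how close to one it can be brought without losing dominance over $\hat\mu(b)$.

Other dominating estimators appear in Baranchik (1973), Takada (1979), Brown (1990) and Spiess (2017), following Stein (1960). Dicker (2011, 2016) finds limiting risks in the proportional regime and proves that ridge regression is asymptotically optimal over spheres. At $\beta=0$ that limiting risk is zero, which leaves our question open. Mani et al. (2025) compute the inflation of particular estimators with one control. Doing well at a point or for a prior, under a bound on the maximum risk, is studied for normal means by Berger (1982), Bickel (1983) and DasGupta and Rubin (1988). Tan and Gleser raise such restricted risk problems in their Comment 4. We know of no earlier sharp bound of this kind for (1.1).

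Section 2 gives a lower bound for the risk at $\beta=0$ of every minimax slope estimator, and an estimator that attains it to second order. It also gives the best exponents for two restricted classes. Section 3 applies these results to arbitrary estimators of $\mu_y$. Section 4 contains comments, and three lemmas are proved in the Appendix.

## 2. Minimax estimators of the slope

Put $N=n-1$ and $\nu=n-p$. An orthogonal transformation reduces the centered sample to

$$Y=X\beta+\sigma e,$$

where $X$ has $N$ independent $N_p(0,\Sigma_{xx})$ rows and $e\sim N(0,I_N)$ is independent of $X$. The pair $(X,Y)$ is independent of $(\bar x,\bar y)$. Write $W_{xx}=X'X$, $w_{xy}=X'Y$ and $w_{yy}=Y'Y$, and let $w$ be the residual sum of squares. The risk of an estimator $\hat b(X,Y)$ is

$$R(\hat b;\beta,\sigma)=E(\hat b-\beta)'\Sigma_{xx}(\hat b-\beta)/\sigma^2 .$$

The estimator $b$ is minimax with constant risk $s_0$. Hence $\hat b$ is minimax exactly when its risk never exceeds $s_0$.

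**Throughout, $n\to\infty$ and $\gamma=p/N$ tends to a limit in $(0,1)$.** With $q=\sqrt{1-\gamma}$, define

$$J=\tfrac12\left[1-q-q^2\log q-(1-q^2)\log(1+q)\right],\qquad V=\frac{(1-q)(1+2q)}{2(1+q)},\qquad \ell=\sqrt{VN\log N}.\tag{2.1}$$

Since $-q\log q\le 1-q$, we have $J<1/2$. Both bounds rest on the statistics

$$U=\frac{w_{yy}-w_{xy}'\{W_{xx}+(N-p)\Sigma_{xx}\}^{-1}w_{xy}}{w_{yy}},\qquad \Lambda=\frac N2\log\frac{q^2}{U}.\tag{2.2}$$

The ratio $U$ is a most powerful invariant test statistic of the type studied by King (1980).

In the proofs $n$ is large, and $c,C$ are positive constants free of $n$ and of the unknown parameters. When $\Sigma_{xx}$ is known we transform it to $I_p$. Then

$$U=Y'K^{-1}Y/Y'Y,\qquad K=I_N+tXX',\qquad t=1/(N-p).$$

We also put $\bar s=p/(N-p)$, so that $c/N\le s_0-\bar s\le C/N$.

**THEOREM 2.1.** *Suppose $\Sigma_{xx}$ is known. Uniformly over all minimax estimators $\hat b$ and all $\sigma>0$,*

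$$R(\hat b;0,\sigma)\ge \exp\{-NJ-(1+o(1))\ell\}.$$

*Note.* The proof is a change of measure, in the spirit of Brown and Low (1996). The quantities $J$ and $V$ play the roles of the divergence and its variance in Strassen's (1962) refinement of Stein's lemma.

PROOF OF THEOREM 2.1. Rescaling an estimator preserves minimaxity, so it suffices to treat $\sigma=1/q$. Let $P$ be the law of $(X,Y)$ at $\beta=0$, $\sigma=1/q$. Let $Q$ be its law when $\sigma=1$ and $\beta\sim N(0,tI_p)$, and put $L=dQ/dP$. For every event $D$ and number $\lambda$,

$$P(D)\ge e^{-\lambda}\,Q(D,\ \log L\le\lambda).\tag{2.3}$$

Under $Q$ we have $Y\mid X\sim N(0,K)$. Therefore

$$\log L=-\tfrac12\log\det K-N\log q+\tfrac12 Y'Y(q^2-U).$$

By Lemma A.1 and the inequality $1-u\le-\log u$, outside a set of designs of probability $Ce^{-cN}$,

$$\log L\le NJ+C\sqrt N+\frac{q^2Y'Y}{N}\Lambda.\tag{2.4}$$

The shell $s_0+N^{-1/2}\le|\beta|^2\le s_0+2N^{-1/2}$ has prior probability at least $c$, by the central limit theorem. Fix $\beta$ in this shell, with $\sigma=1$, and let $D=\{|\hat b|\ge1/N\}$. Minimaxity gives

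$$(|\beta|-1/N)^2P_\beta(D^c)\le s_0,$$

so $P_\beta(D)\ge cN^{-1/2}$.

Fix $\eta>0$. On the shell the centering $Nd(s)$ in Lemma A.2 is $O(\sqrt N)=o(\ell)$. Part (b) of that lemma gives $P_\beta(\Lambda>(1+\eta)\ell)=o(N^{-1/2})$. Also $Y'Y\sim(1+s)\chi^2_N$ and $q^2(1+s)\to1$, so $q^2Y'Y/N\le1+\eta$ except with exponentially small probability. Integrating over the shell and using (2.4),

$$Q\left(D,\ \log L\le NJ+C\sqrt N+(1+\eta)^2\ell\right)\ge cN^{-1/2}.$$

Since $R(\hat b;0,1/q)\ge q^2N^{-2}P(D)$ and $\eta$ is arbitrary, (2.3) completes the proof. □

To attain the bound we combine the estimator $b^*$ of Tan and Gleser with the moment estimator $b^\circ$:

$$b^*=\left(1-\frac{aw}{b'\Sigma_{xx}b}\right)b,\qquad a=\frac{p-2}{\nu(\nu+1)},\qquad b^\circ=\frac{\Sigma_{xx}^{-1}w_{xy}}{N}.$$

Fix $0<\eta<1/3$ and put

$$A=\{\Lambda\ge(1-\eta)\ell\}\cup\{w\le w_{yy}/N\},\qquad \phi=\min\{1,e^{\Lambda-(1-2\eta)\ell}\},$$

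$$b_\eta=\begin{cases}b^*&\text{on }A,\\ N^{-3}\phi\, b^\circ&\text{off }A.\end{cases}\tag{2.5}$$

**THEOREM 2.2.** *Suppose $\Sigma_{xx}$ is known. For all sufficiently large $n$, simultaneously for all $\beta$ and $\sigma$,*

$$R(b_\eta;\beta,\sigma)\le\min\left\{s_0,\ s+e^{-NJ-(1-3\eta)\ell}\right\}.$$

*Note.* Following a preliminary test by Stein shrinkage goes back to Sclove et al. (1972). The small term used off $A$ has a separate purpose. For weak but nonzero $\beta$, its gain pays for the rare occasions on which $A$ occurs.

PROOF OF THEOREM 2.2. Take $\sigma=1$. Write $R$ for the risk of $b_\eta$ and $\alpha=P_\beta(A)$. Constants may depend on $\eta$.

*Case 1: $s\ge2s_0$.* Lemma A.3(c) and the Cauchy–Schwarz inequality give

$$R\le s_0-c/s+Cs(1-\alpha)^{1/2}.$$

It suffices to show that $s^4(1-\alpha)\to0$ uniformly. For $s\le N^3$ this follows from Lemma A.2(a). For $s>N^3$, use $w\sim\chi^2_{N-p}$ and $w_{yy}\sim(1+s)\chi^2_N$ to get

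$$1-\alpha\le N^8E(w/w_{yy})^8\le C(N/s)^8.$$

*Case 2: $\bar s\le s\le2s_0$.* On the event described in Lemma A.3(b), the loss is at most $\frac34\min(s,s_0)$ on $A$ and at most $s$ off $A$. Lemma A.3(a) controls the complement. Hence, on the whole range $s_0/2\le s\le 2s_0$,

$$R\le(1-\alpha)s+\tfrac34\alpha\min(s,s_0)+Ce^{-cN}.\tag{2.6}$$

If $s\ge s_0+N^{-1/2}\log N$, then $\alpha\to1$ by Lemma A.2(a), so $R<s_0$. For the remaining $s\ge\bar s$, Lemma A.2(b) gives $\alpha\ge N^{-(1-\eta)^2/2+o(1)}$. This is of larger order than $N^{-1/2}\log N$, so

$$R\le s-\alpha s/4+Ce^{-cN}<\min(s,s_0).$$

Now let $s\le\bar s$. Since $s_0-\bar s\ge c/N$, only the bound on $R-s$ needs proof. Put $\alpha_1=P_\beta(\Lambda\ge(1-\eta)\ell)$. Chi-square tail bounds give $\alpha\le\alpha_1+Ce^{-N}$. Expanding the loss and applying Lemma A.3(a),

$$R-s\le C(\alpha_1+e^{-N})+CN^{-6}E\phi-2N^{-3}E(\phi\,\beta'b^\circ).\tag{2.7}$$

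*Case 3: $s\le1/N$.* Since $\alpha_1\le E\phi$, (2.7) and Lemma A.3(a) give $R-s\le C(E_\beta\phi+e^{-N})$. For $\omega$ uniform on the unit sphere of $\mathbb R^N$, we have $E(\omega'K^{-1}\omega)^{-N/2}=(\det K)^{1/2}$. Thus, at $\beta=0$, Lemma A.1 yields

$$E_0\phi\le e^{-(1-2\eta)\ell}q^NE(\det K)^{1/2}\le e^{-NJ-(1-2\eta)\ell+C\sqrt N}.$$

With $k=\sqrt N/2$,

$$E_0(dP_\beta/dP_0)^k=\{1-k(k-1)s\}^{-N/2}\le(4/3)^{N/2}.$$

Hölder's inequality gives

$$E_\beta\phi\le(4/3)^{\sqrt N}(E_0\phi)^{1-1/k}\le e^{-NJ-(1-2\eta)\ell+C\sqrt N}.$$

This suffices, because $\sqrt N=o(\ell)$ and $J<1/2$.

*Case 4: $1/N\le s\le\bar s$.* Write $\alpha_1=\Phi(-z)$, and let $M$ be a large constant, chosen below. If $z\le M\sqrt{\log N}$, then $\alpha_1\ge N^{-M^2}$. Lemma A.2(a) then forces $s\ge s_0/2$, and (2.6) gives $R\le s$. Assume therefore that $z>M\sqrt{\log N}$.

With $\omega=Y/|Y|$ we have $U=\min_v\{|\omega-Xv|^2+|v|^2/t\}$, and the minimizer satisfies $|v|\le\sqrt t$. Consequently, for any two data sets,

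$$\left|\sqrt U-\sqrt{\tilde U}\right|\le\sqrt t\,\|X-\tilde X\|+2|Y-\tilde Y|/|Y|.\tag{2.8}$$

Also $P(\chi^2_N<N/100)\le e^{-N}$, so $|Y|\ge\sqrt N/10$ except with probability at most $e^{-N}$.

Regard the data as a function of the standard normal array $(X,e)$. The levels $(1-\eta)\ell$ and $(1-2\eta)\ell$ of $\Lambda$ correspond to values of $\sqrt U$ at least $c\sqrt{(\log N)/N}$ apart. Let $r=c\sqrt{\log N}$ with $c$ small. By (2.8), every array within distance $r$ of $\{\Lambda\ge(1-\eta)\ell\}$ has $\phi=1$ or $|Y|<\sqrt N/10$. The Gaussian isoperimetric inequality (Borell (1975)) says that this neighborhood has probability at least $\Phi(r-z)$. For $M$ large enough,

$$E\phi+e^{-N}\ge\Phi(r-z)\ge e^{rz-r^2/2}\alpha_1\ge N^6\alpha_1.\tag{2.9}$$

Next put $m=|X\beta|$ and $\zeta=Y'X\beta/m$, so that $N\beta'b^\circ=m\zeta$. The function $\phi$ is even in $Y$. Given $X$, the densities at $Y$ and $-Y$ have ratio $e^{2m\zeta}$. Hence

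$$N\,E(\phi\,\beta'b^\circ)=E\{\phi\, m\zeta\tanh(m\zeta)\}.$$

Given $X$ and the component of $Y$ orthogonal to $X\beta$, we have $\zeta\sim N(m,1)$. Let $h=N^{-1/2}$, and shift $\zeta$ by $2h$ on the set $\{|\zeta|<h,\ |Y|\ge\sqrt N/10\}$. The image lies in $\{\zeta>h\}$, and the density is multiplied by at least $e^{-4h^2}$. By (2.8), $\sqrt U$ changes by at most $40/N$. Since $\log\phi$ is a $CN$-Lipschitz function of $\sqrt U$, the value of $\phi$ changes by a bounded factor. Therefore

$$E\phi\le C\,E(\phi;\ |\zeta|\ge h)+e^{-N}.$$

Moreover $m^2\sim s\chi^2_N$, so $m\ge1/10$ except with probability at most $e^{-N}$. When $m\ge1/10$ and $|\zeta|\ge h$, we have $m\zeta\tanh(m\zeta)\ge c/N$. It follows that

$$E(\phi\,\beta'b^\circ)\ge cN^{-2}E\phi-e^{-N}.$$

Substituting this and (2.9) into (2.7),

$$R-s\le(CN^{-6}-cN^{-5})E\phi+Ce^{-N}\le Ce^{-N}.\qquad\square$$

We now consider estimators that use less information. Let $R_0(\hat b)$ be the supremum of the risk over all parameter points with $\beta=0$. With $\psi(u)=u-1-\log u$, put

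$$J_1=\tfrac12\min\{\gamma\psi(u_0)+(1-\gamma)[\psi(u_1)+\psi(u_2)]:\ u_i>0,\ u_0\ge2u_1u_2\},\tag{2.10}$$

$$J_2=-\tfrac12[\gamma\log(2-\gamma)+(1-\gamma)\log(1-\gamma)].$$

**THEOREM 2.3.** (i) *Suppose $\Sigma_{xx}$ is known. Over minimax estimators that depend on the data only through $(b,w)$, $\inf R_0=e^{-NJ_1+o(N)}$.*

(ii) *Suppose $\Sigma_{xx}$ is unknown. Over estimators whose risk is at most $s_0$ for all $(\beta,\sigma,\Sigma_{xx})$, $\inf R_0=e^{-NJ_2+o(N)}$.*

(iii) *For every $0<\gamma<1$, $J_1<J_2<J$.*

PROOF. (i) Let $(u_0,u_1,u_2)$ attain (2.10). The objective is strictly convex and its free minimum $(1,1,1)$ is infeasible, so $u_0=2u_1u_2$.

Fix $\theta>1$, and take $\sigma=1$ and $\beta\sim N(0,\theta I_p/\nu)$. Then $s=\theta s_0+o_P(1)$. As before, minimaxity forces $D=\{|\hat b|\ge1/N\}$ to have probability bounded away from zero under this mixture.

Put $\sigma_0^2=1/u_2$ and represent $(b,w)$ as $(\sigma_0\xi/\sqrt{v_1},\ \sigma_0^2v_2)$. Its law at $(0,\sigma_0)$ arises from independent

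$$\xi\sim N(0,I_p),\qquad v_1\sim\chi^2_\nu,\qquad v_2\sim\chi^2_{\nu-1}.$$

Its law under the mixture arises from independent

$$\xi\sim N(0,u_0I_p),\qquad v_1\sim\frac{2u_1}{1/\chi^2_\nu+\theta/\nu},\qquad v_2\sim u_2\chi^2_{\nu-1}.$$

By Stirling's formula, the log likelihood ratio of the second triple to the first is, under the second,

$$\frac p2\psi(u_0)+\frac\nu2\psi\!\left(\frac{2u_1}{1+\theta}\right)+\frac\nu2\psi(u_2)+o_P(N).$$

Apply (2.3) to the triples and let $\theta\downarrow1$. This proves the lower bound.

For the upper bound let $T=|b|^2/w$. The estimator $(1-2a/T)^+b$ is minimax by the theorem of Tan and Gleser quoted in the Appendix. By Lemma A.3(a), its risk at zero is at most $C\{P_0(T>2a)+e^{-N}\}$. At zero, $T\sim\chi^2_p/(\chi^2_\nu\chi^2_{\nu-1})$ with independent factors. Cramér's theorem gives $P_0(T>2a)\le e^{-NJ_1+o(N)}$.

(ii) Let $F=(N-p)b'W_{xx}b/(pw)$. Its law depends only on $s$ and is stochastically increasing in $s$. Uniformly for bounded $s$, it is within any fixed distance of $1+s/\gamma$ except with exponentially small probability. At $\beta=0$, its density at $f>1$ and its tail beyond $f$ are both $e^{-Nj(f)+o(N)}$, locally uniformly in $f$, where

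$$j(f)=\tfrac12\min_{u>0}\{\gamma\psi(fu)+(1-\gamma)\psi(u)\}.$$

At $f=1+\bar s/\gamma=(2-\gamma)/(1-\gamma)$, the minimizer is $u=1-\gamma$ and $j(f)=J_2$.

For the lower bound we use the priors of Kiefer and Schwartz (1965). For $d+k\le N$, let $\pi_d$ be the law of the covariance matrix $(I_d+HH')^{-1}$, where the $d\times k$ matrix $H$ has density proportional to $\det(I_d+HH')^{-N/2}$. Integrating out $H$ shows that a centered normal $N\times d$ data matrix $Z$ has marginal density proportional to

$$e^{-\operatorname{tr}(Z'Z)/2}\det(Z'Z)^{-k/2}.$$

Let $Q$ be the mixture obtained from $\pi_{p+1}$ on the covariance of $(y,x)$. Let $P$ be obtained from $\pi_1\times\pi_p$ on block diagonal covariances, for which $\beta=0$. Then $dQ/dP$ is proportional to $(w/w_{yy})^{-k/2}$. It is a function of $F$, and so equals the ratio of the two densities of $F$.

Under $Q$, the matrix $Z'Z$ is standard Wishart with $N-k$ degrees of freedom. Thus $pF/(N-p)\sim\chi^2_p/\chi^2_{N-k-p}$. Fix $\theta>1$ close to one, and choose $k$ so that $F=f+o_P(1)$, where $f=1+\theta\bar s/\gamma$. Then, under $Q$,

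$$\log(dQ/dP)=Nj(f)+o_P(N).$$

The concentration and monotonicity of $F$ also force $s=\theta\bar s+o_P(1)$ under the prior.

Let $D=\{\hat b'W_{xx}\hat b\ge w_{yy}/N\}$. The eigenvalues of $\Sigma_{xx}^{-1}W_{xx}$ lie in $[cN,CN]$ with probability tending to one. So under $Q$ the loss off $D$ is $\theta\bar s+o_P(1)$, and minimaxity gives $Q(D)\ge1-1/\theta-o(1)$. Under $P$, the loss on $D$ is at least $c/N$ outside an event of probability $2e^{-N}$. Apply (2.3) and let $\theta\downarrow1$.

For the upper bound we use an equivariant estimator, so we may compute with $\Sigma_{xx}=I_p$ and $\sigma=1$. Baranchik (1973) shows that $\{1-\kappa w/(b'W_{xx}b)\}b$ is minimax for $0<\kappa<2(p-2)/(\nu+1)$, and hence also at the endpoints. Let $b^B$ use the midpoint of this interval. The parallelogram identity gives

$$R(b^B;\beta,1)\le s_0-E|b^B-b|^2\le s_0-c/(1+s),$$

because $F\le C(1+s)$ and $|b|^2\ge c(1+s)$ hold together with probability at least $1/2$.

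Put $\hat b=b^B\,1\{F\ge1+(1-2\eta)\bar s/\gamma\}$, so that $|\hat b|\le|b|$. For $s\ge(1-\eta)\bar s$, the indicator vanishes with probability at most $C\min(e^{-cN},s^{-8})$, the second bound following as in Case 1. This adds $o(1/s)$ to the risk of $b^B$, so the risk stays below $s_0$.

For smaller $s$, the loss of $\hat b$ is either $s$ or the loss of $b^B$. The latter is, uniformly,

$$\frac{s^2s_0+\gamma^2s}{(s+\gamma)^2}+o_P(1).$$

Both $s$ and this fraction are at most $s_0-c$, so Lemma A.3(a) keeps the risk below $s_0$. Thus $\hat b$ is minimax. By the same lemma its risk at zero is at most $\exp\{-Nj(1+(1-2\eta)\bar s/\gamma)+o(N)\}$. Let $\eta\downarrow0$.

(iii) The point $(2-\gamma,1-\gamma,1)$ is interior to the constraint set in (2.10) and gives the value $J_2$. Hence $J_1<J_2$. By (A.1) below,

$$2J=-(1-\gamma)\log(1-\gamma)-\gamma E\log(1-\gamma+\lambda),$$

where $\lambda$ has a Marchenko–Pastur law, which is nondegenerate with mean one. Jensen's inequality gives $J>J_2$. □

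The following values show the size of the gaps.

| $\gamma$ | $J_1$ | $J_2$ | $J$ |
|---|---|---|---|
| 0.1 | 0.0114 | 0.0153 | 0.0160 |
| 0.5 | 0.0194 | 0.0719 | 0.0994 |
| 0.9 | 0.0051 | 0.0722 | 0.2758 |

## 3. Application to variance inflation by control variates

Return to (1.1) with $\Sigma_{xx}$ known. Let $\mathcal D$ be the class of all estimators $\delta$ of $\mu_y$, biased or not, whose mean squared error nowhere exceeds that of $\hat\mu(b)$. Define the *inflation* of $\delta$ by

$$\varepsilon(\delta)=\sup_{\mu_y,\beta,\sigma}\frac{E(\delta-\mu_y)^2}{\operatorname{Var}\bar y}-1 .$$

**THEOREM 3.1.** *If $p/n$ tends to a limit in $(0,1)$, then, with $J$ and $V$ as in (2.1),*

$$\inf_{\delta\in\mathcal D}\varepsilon(\delta)=\exp\left\{-NJ-(1+o(1))\sqrt{VN\log N}\right\}.$$

*The formula remains true if $\delta$ must be unbiased, or if the supremum defining $\varepsilon$ is restricted to $\beta=0$.*

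PROOF. For any $\hat b(X,Y)$ of finite risk, $\hat\mu(\hat b)$ is unbiased and

$$n\operatorname{Var}\hat\mu(\hat b)=\sigma^2\{1+R(\hat b;\beta,\sigma)\}.\tag{3.1}$$

The upper bound follows by applying Theorem 2.2 to $\hat\mu(b_\eta)$ and letting $\eta\downarrow0$.

For the lower bound, take $\delta\in\mathcal D$ and form the Hunt–Stein averages

$$\delta_M=\frac1{2M}\int_{-M}^M\{\delta(y_1+u,\dots,y_n+u,x_1,\dots,x_n)-u\}\,du .$$

By Jensen's inequality, the mean squared error of $\delta_M$ at $(\mu_y,\beta,\sigma)$ is at most the supremum over $\mu_y$ of that of $\delta$. The laws in the model are mutually absolutely continuous, and the $\delta_M$ are bounded in each of their $L^2$ spaces. One subsequence therefore converges weakly in all of these spaces, and its limit obeys the same risk bounds.

For each fixed translation, $\delta_M$ differs from its translated version by $O(1/M)$ in $L^2$. Hence the limit is translation equivariant, and equals $\bar y-g(\bar x,X,Y)$ almost everywhere for some $g$. Its mean squared error is

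$$\sigma^2/n+E\{g-\beta'(\bar x-\mu_x)\}^2 .$$

Given $(X,Y)$, project $g$ onto the linear functions of $\bar x-\mu_x$. The law of $\bar x$ is known, so the projection is $\hat b'(\bar x-\mu_x)$ for an estimator $\hat b(X,Y)$. Projection does not increase the last display. By (3.1), $\hat b$ is minimax, and $R(\hat b;0,\sigma)$ is at most the inflation of $\delta$ restricted to $\beta=0$. Theorem 2.1 now applies. □

Every slope estimator in Theorem 3.1 of Tan and Gleser is a function of $(b,w)$, whether its shrinkage function has one argument or two. By Theorem 2.3, each resulting estimator of $\mu_y$ has inflation at least $e^{-NJ_1-o(N)}$. This exceeds the optimum by an exponentially large factor.

## 4. Comments

1. The two terms in Theorem 3.1 have a simple origin. An estimator in $\mathcal D$ must begin to depart from $\bar y$ at $s=s_0$, where the squared multiple correlation equals $p/(n-2)$. The first term measures how unlikely such data are when $\beta=0$. At distance $N^{-1/2}$ beyond $s_0$, the estimator need only depart with probability of order $N^{-1/2}$. The corresponding normal quantile produces the second term.

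2. By the criterion studied here, discarding $W_{xx}$ and working with the marginal $t$-distribution of $b$ costs more than not knowing $\Sigma_{xx}$. As $\gamma\to0$, all three exponents are asymptotic to $\gamma(1-\log2)/2$. As $\gamma\to1$, $J_1$ and $J_2$ tend to zero while $J$ tends to $1/2$.

3. The results assume normality and are asymptotic. The inequality of Theorem 2.2 is exact for large $n$, but we have not computed how large $n$ must be. The estimator (2.5) is designed to prove attainability and is not claimed to be admissible. For the classes in Theorem 2.3, only the leading exponent has been determined.

## Appendix

Here $\Sigma_{xx}=I_p$ and $\sigma=1$. Let $X_1$ be the first column of $X$, and put $B=(K-tX_1X_1')^{-1}$.

**LEMMA A.1.** *Outside an event of probability $Ce^{-cN}$, each of*

$$\log\det K+2NJ+2N\log q,\qquad \operatorname{tr}B-Nq,\qquad \operatorname{tr}B^2-Nq(1+q)/2$$

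*has absolute value at most $C\sqrt N$. Also $q^NE(\det K)^{1/2}\le e^{-NJ+C\sqrt N}$.*

PROOF. Let $\Pi$ have mass $1-\gamma$ at zero, and mass $\gamma$ distributed as the Marchenko–Pastur law of ratio $\gamma$. Its transform $G(z)=\int(z+\lambda)^{-1}d\Pi(\lambda)$, for $z>0$, is the positive solution of $z=1/G-\gamma/(1+G)$. Thus

$$G(q^2)=1/q,\qquad G'(q^2)=-(1+q)/(2q^3).$$

Differentiating in $z$ and comparing at infinity shows that

$$\int\log(z+\lambda)\,d\Pi=zG-1-\log G+\gamma\log(1+G).$$

In particular,

$$\int\log(q^2+\lambda)\,d\Pi=-2J.\tag{A.1}$$

When $\gamma$ stays away from $0$ and $1$, the expected spectral distribution function of $XX'/N$ is uniformly within $O(N^{-1/2})$ of that of $\Pi$ (Bai et al. (2003)). The largest eigenvalue exceeds $u\ge9$ with probability at most $e^{-cNu}$. Since $K=q^{-2}(q^2I_N+XX'/N)$, the means of $\log\det K$, $\operatorname{tr}K^{-1}$ and $\operatorname{tr}K^{-2}$ are within $O(\sqrt N)$ of the three stated centerings.

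Each of these statistics is a sum of Lipschitz functions of the singular values of $\sqrt tX$. As $tN$ is bounded, each is $C$-Lipschitz in $X$ for the Frobenius norm. Gaussian concentration gives the tail bounds and the exponential moment. Finally, by interlacing, replacing $K^{-1}$ by $B$ changes each trace by at most one. □

Put $\rho^2=s/(1+s)$ and

$$d(s)=\frac12\log\frac{q(1+q)}{1+q-\rho^2}.$$

This function is increasing and vanishes at $\bar s$. Its derivative lies in $[c,C]$ on $[0,2s_0]$.

**LEMMA A.2.** (a) *For every $M$, uniformly in $\beta$,*

$$P_\beta\{|\Lambda-Nd(s)|>\sqrt N(\log N)^{3/4}\}=O(N^{-M}).$$

(b) *Along any sequence with $s-s_0\to0$, and for each fixed $u>0$,*

$$P_\beta\{\Lambda\ge Nd(s)+u\ell\}=N^{-u^2/2+o(1)}.$$

PROOF. By rotation and scale invariance of $U$, we may take $Y=\rho X_1+\sqrt{1-\rho^2}\,e$. The Sherman–Morrison formula gives

$$U=\frac{Z_1-Z_2^2/(q^2+Z_3)}{Z_4},\qquad Z=\frac1N\,(Y'BY,\ Y'BX_1,\ X_1'BX_1,\ Y'Y).$$

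The matrix $B$ is independent of $(X_1,e)$ and has eigenvalues in $(0,1]$. Condition on a $B$ satisfying the trace bounds of Lemma A.1. In its eigenbasis, $Z$ is an average of independent vectors with uniformly bounded exponential moments near zero. Its mean is $(q,\rho q,q,1)+O(N^{-1/2})$, and $\Lambda$ equals $Nd(s)$ at the point $(q,\rho q,q,1)$.

By Bernstein's inequality, $|Z-EZ|\le N^{-1/2}(\log N)^{2/3}$ except with probability $C\exp\{-c(\log N)^{4/3}\}$. This proves (a).

On the same event, Taylor's formula writes $\Lambda-Nd(s)$ as a centered linear term $S$ plus $O(\sqrt N)$. At $s=\bar s$, that is, at $\rho^2=1-q^2$, the term $S$ is the centered version of

$$-\frac1{2q^2}\left(\xi'B\xi-q^2Y'Y\right),\qquad \xi=Y-\frac{\rho}{1+q}X_1 .$$

Each coordinate of $\xi$ has variance $2q^2/(1+q)$, and has covariance $q$ with the corresponding coordinate of $Y$. Hence

$$\operatorname{Var}S=\frac12\left[\frac{4\operatorname{tr}B^2}{(1+q)^2}-2\operatorname{tr}B+N\right]=NV(1+o(1)).$$

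By continuity, $\operatorname{Var}S=NV(1+o(1))$ whenever $s-s_0\to0$. Thus $\log Ee^{\theta S}=\frac12NV\theta^2(1+o(1))$ as $\theta\to0$, uniformly over the matrices $B$ considered. The Gärtner–Ellis theorem with speed $\log N$ (Dembo and Zeitouni (1998), Theorem 2.3.6) gives (b). □

Theorem 3.1 of Tan and Gleser (1992) implies that $\{1-r(T)/T\}b$, with $T=|b|^2/w$, is minimax if $p\ge3$, $n\ge p+3$, $0\le r\le2a$, $r$ is nondecreasing, and $r(T)/T$ is nonincreasing.

**LEMMA A.3.** (a) *If $s\le2s_0$, $Z$ is one of $|b|,|b^*|,|b^\circ|$, and $\varphi$ is any random variable in $[0,1]$, then $E(Z^2\varphi)\le C(E\varphi+e^{-N})$.*

(b) *If $s_0/2\le s\le2s_0$, then outside an event of probability $Ce^{-cN}$,*

$$|b^*-\beta|^2\le\tfrac34\min(s,s_0),\qquad\beta'b^\circ\ge s/2,\qquad|b^\circ|\le C.$$

(c) *For all $\beta$, $R(b^*;\beta,1)\le s_0-c/(1+s)$ and $E|b^\circ|^4\le C(1+s)^2$.*

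PROOF. We may write $b-\beta=\xi/\sqrt v$, where $\xi\sim N(0,I_p)$, $v\sim\chi^2_\nu$ and $w$ are independent. Also

$$|b^*|\le|b|+aw/|b|,\qquad |b^\circ|\le\|X\|\,|Y|/N,\qquad E|b|^{-k}\le E|b-\beta|^{-k}.$$

Chi-square moments and the Gaussian tail of the operator norm $\|X\|$ give $EZ^k\le C^k$ for $k=\lfloor\min(p,\nu)/2\rfloor$. Hence $E(Z^2;Z>M)\le C^kM^{2-k}\le e^{-N}$ for a large constant $M$. This proves (a). The same bound on $|b^\circ|$ gives the fourth moment in (c).

For (b), the quantities $aw$, $|b-\beta|^2$, $\beta'(b-\beta)$ and $\beta'b^\circ$ are within any fixed distance of $s_0$, $s_0$, $0$ and $s$, respectively, except with exponentially small probability. The loss of $b^*$ is then close to $ss_0/(s+s_0)$, which is at most $\frac23\min(s,s_0)$. The bound on $|b^\circ|$ follows from its moments above.

Finally, $b^*$ is the midpoint of the minimax estimators $b$ and $(1-2a/T)b$. The parallelogram identity and Jensen's inequality give

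$$R(b^*;\beta,1)\le s_0-a^2\,Ew^2\,E|b|^{-2}\le s_0-\frac{c}{s+s_0}.\qquad\square$$
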